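\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Cdec}{C^{\mathrm{dec}}}
\newcommand{\Crel}{C^{\mathrm{rel}}}

\title{The exact complexity of local PDMP samplers: an $\Omega(d^{1/(2s)})$ lower bound for every flow and an algorithm that attains it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chevallier conjectured that every Piecewise Deterministic Markov Process (PDMP) sampler with a target-independent flow, a local auxiliary distribution and continuous paths needs $\Omega(\sqrt d)$ events per sample in dimension $d$. We determine the optimal complexity of this whole class. On product targets with $s$ controlled derivatives it is $\Theta(d^{1/(2s)})$, for every integer $s\ge1$. The lower bound allows any auxiliary space, flow and jump mechanism. For $s\ge2$ it is attained by an explicit sampler with a linear flow, which preserves the target at all times and has a dimension-free $L^2$ relaxation time, also on sparse Markov random fields. The conjectured barrier is therefore real when only the gradient is controlled, and we prove it uniformly over such i.i.d.\ targets under a mild condition on the speed. On smooth product targets, in contrast, exact invariance is compatible with $\mathcal O(d^\varepsilon)$ events for every $\varepsilon>0$.
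\end{abstract}

\section{Introduction}

PDMP samplers, such as the Bouncy Particle Sampler (BPS) \cite{bps}, the Zig-Zag process \cite{zz} and the Boomerang sampler \cite{boom}, follow a simple deterministic flow and correct it at random events. They preserve the target exactly at every time. Each event requires information about the target, so the number of events is the basic measure of their cost.

In high dimension this cost compares poorly with the $d^{1/4}$ steps of Hamiltonian Monte Carlo (HMC) \cite{beskos}. BPS uses order $d^{1/2}$ events to decorrelate a coordinate \cite{deli} and order $d$ to decorrelate the log-density \cite{bkr}. Chevallier \cite{chev} proved an $\Omega(\sqrt d)$ bound for samplers built from $d$ copies of a fixed one-dimensional flow and auxiliary law. He conjectured the same bound for all \emph{local} PDMP samplers, and attributed it to the requirement of invariance at all times. The underlying question is how good an exact, general-purpose PDMP can be when its design is otherwise free.

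We answer this question. The optimal exponent is set by the smoothness of the target.
\begin{enumerate}
\item On product targets with $s$ controlled derivatives, every local PDMP sampler needs $\Omega(d^{1/(2s)})$ events in the worst case, even to halve the average correlation of the coordinates (Theorem \ref{th:lower}).
\item For $s=1$ the bound $\Omega(\sqrt d)$ already holds on i.i.d.\ targets, under a mild condition on the speed (Theorem \ref{th:iid}). This proves a uniform version of the conjecture, in which the marginal is chosen from a fixed class but may depend on $d$.
\item For every $s\ge2$, an explicit local sampler decorrelates \emph{all} square-integrable observables in $\mathcal O(d^{1/(2s)})$ events (Theorem \ref{th:upper}). It also covers sparse Markov random fields and, for $s=2$, all log-concave targets with bounded Hessian. The conjecture thus fails on these classes, and from $s=3$ on the exponent is smaller than that of HMC.
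\end{enumerate}

Section \ref{sec:previous} discusses earlier work. Section \ref{sec:lower} proves the lower bounds, Section \ref{sec:algo} constructs and analyses the sampler, and Section \ref{sec:discussion} lists what remains open. Technical proofs are in Appendix \ref{app}.

\section{Previous work}
\label{sec:previous}

\subsection{Lower bounds for PDMP samplers}

Scaling results for individual samplers are surveyed in \cite{survey}. The general bound of \cite{chev} starts from the stationary equation. If a PDMP with vector field $\phi$ and rate $\lambda$ preserves $\mu$, then $\E_\mu[\lambda]\ge\frac12\E_\mu|\mathrm{div}(\phi\mu)/\mu|$. When $\phi$ and $\mu$ are products of fixed factors, the central limit theorem shows that the right side has order $\sqrt d$. Without this structure the right side can be much smaller on any given target. We therefore compare one algorithm across a hypercube of targets, in the spirit of Assouad's method in nonparametric statistics \cite{tsy}.

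\subsection{Samplers below $\sqrt d$}

The sampler proposed in \cite{chev} gives up invariance at all times and reweights its path. Its exponent on Gaussian-tailed targets is estimated numerically to be about $0.2$ to $0.3$.

The construction closest to ours is the Proximal BPS of Chen, Chewi, Lu and Zhang \cite{prox}. It samples a strongly log-concave target with condition number $\kappa$ from a warm start in $\widetilde{\mathcal O}(\sqrt\kappa\,d^{1/4})$ gradient queries. It alternates Boomerang-type harmonic motion with an over-relaxation step \cite{adler}, and we use both ideas. Proximal BPS is a discrete-time chain whose auxiliary variables include a draw from a tilted version of the target. Our auxiliary distribution is an explicit function of derivatives at the current point, and it can be made accurate to any order.

Our convergence proof follows the hypocoercivity method of Dolbeault, Mouhot and Schmeiser \cite{dms}. See \cite{adnr,luwang} for hypocoercivity of PDMPs, and \cite{prox} for a sharpened form due to Fan, Li and Lu.

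\section{Complexity lower bound for local PDMP sampling algorithms}
\label{sec:lower}

Fix $d$ and a class of potentials $U$ on $\R^d$, with targets $\pi_U\propto e^{-U}$. A sampling algorithm assigns to each $U$ a stationary process $W_t=(X_t,Z_t)$ on a common space $E=\R^d\times\mathcal Z$, together with its event times. The law of $W_t$ is
\[
\mu_U(dx,dz)=\pi_U(dx)\,\rho_U(dz\mid x).
\]
The number $N(t)$ of events in $(0,t]$ satisfies $\E N(t)=\Lambda_U t<\infty$. We call the algorithm \emph{local} if it satisfies the three conditions named in the conjecture of \cite{chev}.

\begin{assumption}[Target-independent flow]\label{as:flow}
There is a group $(\Phi_t)_{t\in\R}$ of measurable maps of $E$, the same for all $U$, such that $W_{t'}=\Phi_{t'-t}(W_t)$ whenever $(t,t']$ contains no event.
\end{assumption}

\begin{assumption}[Local auxiliary distribution]\label{as:local}
If $\nabla U=\nabla U'$ on a neighbourhood of $x$, then $\rho_U(\cdot\mid x)=\rho_{U'}(\cdot\mid x)$.
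\end{assumption}

\begin{assumption}[Local jumps]\label{as:cont}
The path $t\mapsto X_t$ is continuous.
\end{assumption}

The text of \cite{chev} names the second condition without defining it, so Assumption \ref{as:local} is our formulation. It allows any dependence on $x$ and on all derivatives of $\log\pi$ at $x$. It excludes dependence on the value $\pi(x)$, which is only known up to a constant. The event rate and the jump kernel are unrestricted and may use global information about the target.

\begin{definition}[Complexity]
The decorrelation time and the relaxation time are
\begin{align*}
T^{\rm dec}&=\inf\{t\ge0:\ \E\|X_t-X_0\|^2\ge\tfrac12\E_{\pi\otimes\pi}\|X-Y\|^2\},\\
T^{\rm rel}&=\inf\{t\ge0:\ \Cov(f(X_0),f(X_{t'}))\le\tfrac12\Var_\pi f\ \text{ for all } f\in L^2(\pi),\ t'\ge t\}.
\end{align*}
The complexities are $\Cdec(U)=\Lambda_UT^{\rm dec}$ and $\Crel(U)=\Lambda_UT^{\rm rel}$. Each is infinite if the corresponding time is.
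\end{definition}

The condition defining $T^{\rm dec}$ reads $\sum_i\Cov(X_{0,i},X_{t,i})\le\frac12\sum_i\Var X_{0,i}$, so $\Cdec\le\Crel$. We prove lower bounds for $\Cdec$ and upper bounds for $\Crel$. Remark \ref{rem:random} treats the random sampling times used in \cite{chev}.

For an integer $s\ge1$, let $\cP_s$ be the class of potentials
\[
U(x)=\sum_{i=1}^d\Big(\frac{x_i^2}2+V_i(x_i)\Big),\qquad V_i\in C^\infty(\R),\quad |V_i^{(k)}|\le\tfrac1{10}\ \text{ for }0\le k\le s.
\]
Each marginal density is within a factor $e^{1/5}$ of the standard Gaussian density $\gamma$.

\subsection{Preliminary results}

Between events, probability mass is carried along flow lines without loss. Few events can therefore occur only if $\rho$ compensates the variation of $U$ along each line. Locality prevents this, because derivatives at two points do not reveal how much $U$ changes between them. We build targets on which this missing information can be measured.

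Write $\bar t=1/(1+e^{-t})\in(0,1)$, and apply this map coordinatewise to vectors. Fix a smooth nondecreasing function $\Psi$ equal to $0$ on $(-\infty,\frac13]$ and to $1$ on $[\frac23,\infty)$. For an integer $n\ge1$ and $1\le j\le n$, define the cell $I_j=[\frac{j-1}n,\frac jn)$ and the step
\[
\Psi_j(t)=\Psi(n\bar t-j+1).
\]
The $\Psi_j'$ have disjoint supports, and all derivatives of $t\mapsto\bar t$ are bounded. Hence there is $a_s\ge1$, depending only on $s$, such that any sum $\sum_j\pm\Psi_j$ and its first $s$ derivatives are bounded by $a_sn^s$. Put
\begin{equation}\label{eq:param}
\alpha=\frac1{10a_sn^s},\qquad r=\frac{3d}n,\qquad \beta=\frac{\min(1,\alpha\sqrt d)}{50}.
\end{equation}
We use two finite subfamilies of $\cP_s$, both of the form
\[
U_\sigma(x)=\tfrac12\|x\|^2+\alpha\sum_k\sigma_kF_k(x),\qquad\sigma_k\in\{-1,1\}.
\]
Each comes with a continuous pseudometric $\delta$ on $\R^d$.
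\begin{itemize}
\item \textbf{Product family.} The indices are $k=(i,j)$, with $F_{ij}(x)=\Psi_j(x_i)$ and $\delta(x,x')=\|\bar x-\bar x'\|_1$.
\item \textbf{I.i.d.\ family}, for $n\ge d$. The indices are $k=j$, with $F_j(x)=\sum_i\Psi_j(x_i)$. Here $\delta(x,x')$ is the Lebesgue measure of $\{u\in(0,1):R_x(u)\ne R_{x'}(u)\}$, where $R_x(u)=\#\{i:\bar x_i>u\}$.
\end{itemize}
In both cases $0\le\alpha F_k\le1$. We say that $k$ is \emph{hidden} between $x$ and $x'$ if $F_k$ is locally constant at both points and $|F_k(x)-F_k(x')|\ge1$.

\begin{lemma}[Hidden signs]\label{lem:sep}
In either family, let $\delta(x,x')\ge r$. Let $A(\sigma),A'(\sigma)\ge0$ be functions that do not depend on the signs hidden between $x$ and $x'$. Then
\[
\sum_\sigma\big|A'(\sigma)e^{-U_\sigma(x')}-A(\sigma)e^{-U_\sigma(x)}\big|\ \ge\ \beta\sum_\sigma A'(\sigma)e^{-U_\sigma(x')}.
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:sep}.
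\end{proof}

Arc length is a poor measure of progress for a general flow, which could travel in tiny loops. We count exits from balls instead. Set $\theta_0=0$ and
\[
\theta_{j+1}=\inf\{t>\theta_j:\delta(X_{\theta_j},X_t)\ge3r\},\qquad J(T)=\max\{j:\theta_j\le T\}.
\]
By continuity, $J(T)$ is finite. Let $z_\sigma=\int e^{-U_\sigma}$.

\begin{proposition}[Progress per event]\label{prop:progress}
For every local algorithm, either family and every $T>0$,
\[
\sum_\sigma z_\sigma\,\E_\sigma J(T)\le\frac{3T}\beta\sum_\sigma z_\sigma\Lambda_\sigma .
\]
\end{proposition}

\begin{proof}
\emph{Labelling flow lines.} Take a uniform grid $0=t_0<\dots<t_p=T$ and set $O_l=\Phi_{-t_l}(W_{t_l})$. For $o\in E$, let $x_l(o)$ be the position component of $\Phi_{t_l}(o)$. Then $X_{t_l}=x_l(O_l)$, and $O_l=O_{l-1}$ unless $(t_{l-1},t_l]$ contains an event.

Let $\nu$ be the sum of the finitely many laws of $O_l$ under the targets $U_\sigma$. Let $g_{\sigma,l}$ be $z_\sigma$ times the density of the corresponding law with respect to $\nu$. The coupling inequality gives
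\begin{equation}\label{eq:tv}
\sum_{l=1}^p\int|g_{\sigma,l}-g_{\sigma,l-1}|\,d\nu\le2z_\sigma\Lambda_\sigma T.
\end{equation}

\emph{Using locality.} Write $g_{\sigma,l}(o)=A_l(\sigma,o)e^{-U_\sigma(x_l(o))}$. The measure $A_l(\sigma,\cdot)\nu$ is the image of $dx\,\rho_\sigma(dz\mid x)$ under $\Phi_{-t_l}$. By Assumption \ref{as:local}, changing $\sigma_k$ does not change this measure on the set of $o$ such that $F_k$ is locally constant at $x_l(o)$. There are finitely many triples $(\sigma,k,l)$. So, outside one $\nu$-null set, $A_l(\cdot,o)$ does not depend on $\sigma_k$ whenever $F_k$ is locally constant at $x_l(o)$.

\emph{Checkpoints.} For each $o$, set $l_0=0$ and let $l_{j+1}$ be the first $l>l_j$ with $\delta(x_{l_j}(o),x_l(o))\ge r$, as long as one exists. The set $S(o)=\{l_1,l_2,\dots\}$ is measurable in $o$ and does not depend on $\sigma$. Let $Y_p=\#\{l:l\in S(O_l)\}$. Apply Lemma \ref{lem:sep} to consecutive checkpoints, then the triangle inequality and \eqref{eq:tv}:
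\begin{align*}
\sum_\sigma z_\sigma\E_\sigma Y_p&=\int\sum_{j\ge1}\sum_\sigma g_{\sigma,l_j(o)}(o)\,\nu(do)\\
&\le\frac1\beta\int\sum_{j\ge1}\sum_\sigma\big|g_{\sigma,l_j(o)}(o)-g_{\sigma,l_{j-1}(o)}(o)\big|\,\nu(do)
\le\frac{2T}\beta\sum_\sigma z_\sigma\Lambda_\sigma .
\end{align*}

\emph{Refining the grid.} At most $N(T)$ of the intervals $(\theta_j,\theta_{j+1}]$ with $j<J(T)$ contain an event. Consider any other one. For large $p$ it contains grid times $t_l<t_{l'}$ with $\delta(X_{t_l},X_{t_{l'}})\ge2r$, and the label has a constant value $o$ between them. If $S(o)$ missed $(l,l']$, both positions would be at distance less than $r$ from the same checkpoint, which is impossible. The interval therefore contributes to $Y_p$. Thus $J(T)\le N(T)+\liminf_pY_p$, and Fatou's lemma concludes, since $1+2/\beta\le3/\beta$.
\end{proof}

\subsection{Main theorem}

\begin{theorem}[Lower bound for every flow]\label{th:lower}
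For each $s\ge1$ there is $c_s>0$ with the following property. For every $d$ and every local algorithm on $\cP_s$, some $U\in\cP_s$ satisfies
\[
\Cdec(U)\ge c_s\,d^{1/(2s)}.
\]
\end{theorem}

\begin{proof}
Use the product family, and suppose that $\Cdec(U_\sigma)<\Gamma<\infty$ for all $\sigma$. Choose times $t_\sigma\in(0,\infty)$ that satisfy the condition defining $T^{\rm dec}$ and have $\Lambda_\sigma t_\sigma\le\Gamma$.

Each marginal has variance at least $e^{-1/5}$, so $\E_\sigma\|X_{t_\sigma}-X_0\|^2\ge e^{-1/5}d$. Since $d\bar t/dt\ge e^{-|t|}/4$ and $|\bar t-\bar t'|\le1$,
\[
(t-t')^2\le4|t-t'|\,e^{|t|+|t'|}\,|\bar t-\bar t'|^{1/2}.
\]
The marginals have uniformly Gaussian tails. The Cauchy--Schwarz inequality therefore gives an absolute constant $c_0\in(0,1]$ such that
\begin{equation}\label{eq:move}
\E_\sigma\|\bar X_{t_\sigma}-\bar X_0\|_1\ge c_0d .
\end{equation}

Let $L=\lfloor T/t_\sigma\rfloor$. Cut $[0,Lt_\sigma]$ at the multiples of $t_\sigma$ and at the times $\theta_j$. This produces at most $J(T)+L$ pieces, and on each the path has $\delta$-diameter at most $6r$. By stationarity and \eqref{eq:move},
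\[
c_0dL\le6r\,(\E_\sigma J(T)+L),\qquad\text{that is,}\qquad\E_\sigma J(T)\ge\Big(\frac{c_0n}{18}-1\Big)L .
\]
Insert this in Proposition \ref{prop:progress}, divide by $T$ and let $T\to\infty$:
\begin{equation}\label{eq:final}
\Big(\frac{c_0n}{18}-1\Big)\sum_\sigma\frac{z_\sigma}{t_\sigma}\le\frac3\beta\sum_\sigma z_\sigma\Lambda_\sigma\le\frac{3\Gamma}\beta\sum_\sigma\frac{z_\sigma}{t_\sigma}.
\end{equation}
Take $n=\lceil36\,d^{1/(2s)}/c_0\rceil$. By \eqref{eq:param}, $\beta$ is bounded below by a positive constant depending only on $s$, and \eqref{eq:final} gives $\Gamma\ge\beta d^{1/(2s)}/3$.
\end{proof}

\subsection{The conjecture for i.i.d.\ targets}

With identical marginals, one gradient evaluation reveals $V'$ at $d$ points, so a local algorithm knows much more about the target. For $s=1$ we can overcome this by making the cells far more numerous than the coordinates.

\begin{theorem}[The $\sqrt d$ barrier]\label{th:iid}
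Consider a local algorithm on the i.i.d.\ members of $\cP_1$, with absolutely continuous paths and $\dot X_t=\phi_x(W_t)$. Assume that $\E_{\mu_U}\|\phi_x\|^2\le K\Lambda_U^2$ on this class, for some finite $K$ that may depend arbitrarily on $d$. Then some i.i.d.\ target in $\cP_1$ satisfies $\Cdec(U)\ge c\sqrt d$, where $c>0$ is an absolute constant.
\end{theorem}

The condition on $\phi_x$ holds, for example, whenever the mean squared speed is bounded over the class and there is a fixed positive refreshment rate.

\begin{proof}
Suppose that $\Cdec<\Gamma<\infty$ on the whole class. Use the i.i.d.\ family with $s=1$ and $n$ large, so that $\beta=\sqrt d/(500a_1n)$. Define $t_\sigma$, $L$ and the pieces as in the previous proof. Inequality \eqref{eq:move} still holds. Let
\[
\mathcal G=\{x:|\bar x_i-\bar x_j|>12r\text{ for all }i\ne j\}.
\]
The $\bar X_i$ are independent with uniformly bounded densities, so $\pi_\sigma(\mathcal G^c)\le Cd^2r$ for an absolute constant $C$.

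Consider a piece that visits some $x\in\mathcal G$, and let $x'$ be any point of that piece. Let $u_i$ and $u_i'$ be the $i$-th largest coordinates of $\bar x$ and $\bar x'$. The functions $R_x$ and $R_{x'}$ differ between $u_i$ and $u_i'$, so $|u_i-u_i'|\le\delta(x,x')\le6r$. Each of the disjoint intervals $[u_i-6r,u_i+6r]$ thus contains exactly one coordinate throughout the piece, and by continuity it is always the same one. Hence
\[
\|\bar x-\bar x'\|_1=\sum_i|u_i-u_i'|\le\delta(x,x')\le6r,
\]
and $\bar X$ moves by at most $12r$ in $\ell^1$ over this piece.

Over any other piece, $\bar X$ moves by at most $\sqrt d\int\|\phi_x(W_t)\|\mathbf 1_{\mathcal G^c}(X_t)\,dt$. Summing and using Cauchy--Schwarz with $\Lambda_\sigma t_\sigma\le\Gamma$, we obtain
\[
c_0dL\le12r\,(\E_\sigma J(T)+L)+L\,\Gamma\sqrt{CKd^3r}.
\]
As $n\to\infty$ we have $r\to0$. For $n$ large enough, the last term is at most $c_0dL/2$, and
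\[
\E_\sigma J(T)\ge\Big(\frac{c_0n}{72}-1\Big)L\ge\frac{c_0n}{100}L .
\]
The argument of \eqref{eq:final} now gives $\Gamma\ge\beta c_0n/300$, which is an absolute constant times $\sqrt d$.
\end{proof}

\begin{remark}[Random sampling times]\label{rem:random}
In \cite{chev} the process is ergodic and the cost is $\lim_kN(t_k)/k$, along random times $t_k\to\infty$ at which the positions act as independent draws. Suppose that $\Lambda_U>0$, and that the empirical averages of $\|\bar X_{t_{k+1}}-\bar X_{t_k}\|_1$ converge to their value under $\pi\otimes\pi$. Then both theorems hold for this cost too. Indeed, if the cost is at most $\Gamma$, cutting at the $t_k$ gives $\liminf_TJ(T)/T\ge c_0n\Lambda_\sigma/(100\Gamma)$ almost surely. Fatou's lemma and Proposition \ref{prop:progress} conclude as before.
\end{remark}

\section{A local PDMP algorithm attaining the bound}
\label{sec:algo}

Fix $s\ge2$. We work with a class of targets much larger than $\cP_s$.

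\begin{assumption}[Regularity]\label{as:reg}
For given constants $0<m\le M$, the potential is $C^s$, its Hessian has operator norm at most $M$, and $\pi$ satisfies the Poincar\'e inequality $m\Var_\pi f\le\E_\pi\|\nabla f\|^2$.

If $s\ge3$, assume also that $|\partial_i^kU|\le M$ for $3\le k\le s$, and that we are given a partition of the coordinates into $\chi$ blocks such that $\partial_i\partial_jU=0$ for distinct $i,j$ in the same block. If $s=2$, we use a single block and impose no such condition.
\end{assumption}

Product targets have $\chi=1$, and $\cP_s$ satisfies the assumption with $m=0.9$ and $M=1.1$. For a Markov random field on a graph of maximal degree $\Delta$, a colouring gives $\chi\le\Delta+1$.

The state is $(x,y,v,\tau,B)$, where $y,v\in\R^d$, $\tau$ is an angle and $B$ is the active block. Given a scale $h>0$, the flow is
\begin{equation}\label{eq:flow}
\dot x=v,\qquad\dot y=v/h,\qquad\dot v=-y/h,\qquad\dot\tau=1/h .
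\end{equation}
The position rotates around the fixed centre $x-hy$. If the centre were independent of $(y,v)$, with $(y,v)$ standard Gaussian, the flow would need no correction. The law of the centre would then be a Gaussian deconvolution of $\pi$, which is not local and need not exist. We replace it by a local approximation of order $s$.

\subsection{The auxiliary distribution}

Let $\He_j$ be the monic Hermite polynomials orthogonal for $\gamma$. They satisfy $\He_j'=j\He_{j-1}$ and $\eta\He_j-\He_j'=\He_{j+1}$. If $s=2$, set $q_i=1$. If $s\ge3$, define $b_{i,j}(x)$ for $j\le s$ by
\begin{equation}\label{eq:rec}
b_{i,-1}=0,\quad b_{i,0}=1,\quad(j+1)\,b_{i,j+1}=-\partial_ib_{i,j}-\partial_i^2U\,b_{i,j-1},
\end{equation}
and set
\begin{equation}\label{eq:q}
q_i(x,\eta)=\sum_{j=0}^{s-1}h^j\,b_{i,j}(x)\,\He_j(\eta)+h^s\,\He_{2s}(\eta).
\end{equation}
Thus $b_{i,1}=0$, $b_{i,2}=-\partial_i^2U/2$, and $b_{i,j}$ is a polynomial in $\partial_i^2U,\dots,\partial_i^jU$. The sum in \eqref{eq:q} is a truncated Gram--Charlier series, and the last term makes it positive.

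Under $\rho(\cdot\mid x)$, the block $B$ is uniform and $y_i=v_i=0$ for $i\notin B$. The angle $\tau$ has density proportional to $e^{\cos\tau}$. For $i\in B$,
\[
v_i\sim\gamma,\qquad y_i=h\,\partial_iU(x)+\eta_i,\qquad\eta_i\sim\gamma\,q_i(x,\cdot),
\]
and these variables are independent given $(x,B)$.

From now on $v$ and $\eta$ are regarded as vectors in $\R^B$, and $H=\nabla_B^2U(x)$. Define the \emph{residual gradient} $G\in\R^B$ by $G=-hH\eta$ if $s=2$, and otherwise by
\begin{equation}\label{eq:G}
G_i=\frac{h^{s-1}}{q_i}\Big(s\,b_{i,s}\He_{s-1}-hH_{ii}b_{i,s-1}\He_s-2s\,\He_{2s-1}-h^2H_{ii}\He_{2s+1}\Big),
\end{equation}
evaluated at $(x,\eta_i)$. Below, $C$ and $h_0\in(0,1]$ denote constants depending only on $(s,m,M,\chi)$. We assume $h\le h_0$ when $s\ge3$.

\begin{lemma}[Approximate invariance under the flow]\label{lem:aux}
Each $\gamma q_i$ is a probability density with mean zero and variance at most $2$, and $q_i\ge\frac12$. Along the flow, the density of $\mu=\pi\rho$ satisfies
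\begin{equation}\label{eq:defect}
\frac d{dt}\log\mu=-v\cdot G-\frac{\sin\tau}h .
\end{equation}
Given $(x,B)$, the vector $G$ is centred with covariance at most $Ch^{2s-2}I$. For $s=2$ one can take $C=M^2$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:aux}.
\end{proof}

\subsection{The dynamics}

The process follows \eqref{eq:flow} and has three kinds of events, none of which changes $x$.
\begin{enumerate}
\item \textbf{Bounce}, at rate $(v\cdot G)_+$. Replace $v$ by $v-2(v\cdot G)G/\|G\|^2$.
\item \textbf{Flip}, at rate $(\sin\tau)_+/h$. Replace $\tau$ by $-\tau$. Independently for each $i\in B$, replace $\eta_i$ by $-\eta_i$ with probability $1\wedge\big(q_i(x,-\eta_i)/q_i(x,\eta_i)\big)$, and update $y$ accordingly.
\item \textbf{Refreshment}, at rate $\sqrt m$. Redraw $(y,v,\tau,B)$ from $\rho(\cdot\mid x)$.
\end{enumerate}

\begin{proposition}[Exact invariance]\label{prop:inv}
With or without refreshment, the process started from $\mu$ is non-explosive and stationary. Its mean event rate satisfies
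\begin{equation}\label{eq:rate}
\Lambda\le\sqrt m+h^{-1}+Ch^{s-1}\sqrt d,
\end{equation}
with $C=M$ if $s=2$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:inv}.
\end{proof}

The last two terms of \eqref{eq:rate} balance at $h\asymp d^{-1/(2s)}$. It remains to show that a small $h$ does not slow the process down. The flips are designed for this purpose. Along the flow,
\begin{equation}\label{eq:eta}
\dot\eta=v/h-hHv,\qquad\dot v=-\eta/h-\nabla_BU .
\end{equation}
Although $v$ and $\eta$ rotate quickly, the combination
\begin{equation}\label{eq:p}
p=v\cos\tau+\eta\sin\tau\qquad\text{satisfies}\qquad\dot p=-\cos\tau\,\nabla_BU-h\sin\tau\,Hv,
\end{equation}
and it is unchanged when $\tau$ and $\eta$ both change sign. So $p$ acts as a slowly varying momentum. It is positively correlated with the velocity because $\E\cos\tau>0$.

\subsection{Complexity of the algorithm}

Let $(P_t)$ be the semigroup of the process on $L^2(\mu)$, with generator $\cL$. It is strongly continuous because paths are right-continuous and $\mu$ is invariant. Let $\Pi=\E_\mu[\,\cdot\mid x]$. Norms and inner products of functions are those of $L^2(\mu)$.

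Let $\cA=\Delta-\nabla U\cdot\nabla$ be the self-adjoint Langevin generator on $L^2(\pi)$. We use the fact that $C_c^\infty(\R^d)$ is a core for $\cA$ when the density of $\pi$ is positive and locally Lipschitz \cite{wielens}. By the Poincar\'e inequality, $\cA$ has a bounded inverse on centred functions, and $\|\nabla u\|\le m^{-1/2}\|\cA u\|$.

\begin{lemma}[The momentum as a test function]\label{lem:test}
Let $h\le h_0$ and $\kappa_0=\E[\cos\tau]/\chi\in(0,1)$. For $u\in D(\cA)$, set $\psi_u=p\cdot\nabla_Bu$. Then $u,\psi_u\in D(\cL)$ and
\begin{gather*}
\cL u=v\cdot\nabla_Bu,\qquad\Pi\psi_u=0,\qquad\|\psi_u\|\le\sqrt2\,\|\nabla u\|,\\
\Pi\cL\psi_u=\kappa_0\,\cA u,\qquad\|\cL\psi_u\|\le K_0\|\cA u\|,
\end{gather*}
where $K_0$ depends only on $(s,m,M,\chi)$. If $s=2$ and $U$ is convex, the same holds for all $h\le M^{-1/2}$ with an absolute constant $K_0$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:test}.
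\end{proof}

\begin{theorem}[Upper bound]\label{th:upper}
Under Assumption \ref{as:reg}, the sampler with $h=h_0d^{-1/(2s)}$ is a local PDMP algorithm, and for all $F\in L^2(\mu)$ and $t\ge0$,
\[
\Lambda\le Cd^{1/(2s)},\qquad\|P_tF-\mu(F)\|\le\sqrt3\,e^{-t/C}\,\|F-\mu(F)\| .
\]
In particular, $\Crel\le Cd^{1/(2s)}$, with $C$ depending only on $(s,m,M,\chi)$.

If $s=2$ and $U$ is convex, the choice $h=M^{-1/2}d^{-1/4}$ gives $\Crel\le C\sqrt{M/m}\;d^{1/4}$ with an absolute constant $C$.
\end{theorem}

\begin{proof}
The flow depends only on $d$ and the constants of the class. The law $\rho(\cdot\mid x)$ depends only on derivatives of $U$ at $x$ of orders $1$ to $s-1$. So the algorithm is local. The bound on $\Lambda$ follows from \eqref{eq:rate}, which gives $\Lambda\le3\sqrt M\,d^{1/4}$ in the convex case.

The operators $P_t$ and $P_t^*$ have the same norm on centred functions, so we bound the latter. By Proposition \ref{prop:inv}, the process without refreshment defines a contraction semigroup on $L^2(\mu)$. Refreshment adds the bounded self-adjoint operator $\sqrt m(\Pi-I)$ to its generator. Hence
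\begin{equation}\label{eq:diss}
\langle F,\cL^*F\rangle\le-\sqrt m\,\|F-\Pi F\|^2\qquad\text{for }F\in D(\cL^*).
\end{equation}

Take a centred $F_0\in D(\cL^*)$ and write $F=P_t^*F_0$, $f=\Pi F$, $F^\perp=F-f$ and $u=(-\cA)^{-1}f$. Define
\[
\mathcal E=\tfrac12\|F\|^2+\varepsilon\sqrt m\,\langle F,\psi_u\rangle,\qquad\varepsilon=(4+K_0^2/\kappa_0)^{-1}.
\]
By Lemma \ref{lem:test}, $\sqrt m\,|\langle F,\psi_u\rangle|\le\sqrt2\,\|F^\perp\|\|f\|\le\|F\|^2$. Therefore $\frac14\|F\|^2\le\mathcal E\le\frac34\|F\|^2$.

The map $F\mapsto\psi_u$ is bounded and linear, so $\mathcal E$ is differentiable in $t$. Moreover,
\[
\|\nabla\dot u\|^2=\langle\dot f,\dot u\rangle=\langle F,\cL\dot u\rangle=\langle F^\perp,v\cdot\nabla_B\dot u\rangle\le\|F^\perp\|\,\|\nabla\dot u\|,
\]
so $\|\nabla\dot u\|\le\|F^\perp\|$. Using Lemma \ref{lem:test} again,
\begin{align*}
\frac d{dt}\langle F,\psi_u\rangle&=\langle F,\cL\psi_u\rangle+\langle F^\perp,\psi_{\dot u}\rangle\\
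&\le-\kappa_0\|f\|^2+K_0\|F^\perp\|\|f\|+\sqrt2\,\|F^\perp\|^2\\
&\le-\frac{\kappa_0}2\|f\|^2+\Big(\sqrt2+\frac{K_0^2}{2\kappa_0}\Big)\|F^\perp\|^2 .
\end{align*}
Together with \eqref{eq:diss}, this gives
\[
\dot{\mathcal E}\le-\tfrac12\varepsilon\kappa_0\sqrt m\,\|F\|^2\le-2\omega\,\mathcal E,\qquad\omega=\varepsilon\kappa_0\sqrt m/3 .
\]
Hence $\|P_t^*F_0\|\le\sqrt3\,e^{-\omega t}\|F_0\|$, and this extends to all centred $F_0$ by density. It follows that $T^{\rm rel}\le2/\omega$. In the convex case $\omega/\sqrt m$ is an absolute constant.
\end{proof}

\begin{corollary}[Exact complexity]\label{cor:exact}
For every $s\ge1$, as $d\to\infty$,
\[
\inf_{\text{local algorithms}}\ \sup_{U\in\cP_s}\Cdec(U)=\Theta\big(d^{1/(2s)}\big).
\]
For $s\ge2$ the same holds for $\Crel$.
\end{corollary}
\begin{proof}
For $s\ge2$, combine Theorems \ref{th:lower} and \ref{th:upper}. For $s=1$, the Boomerang sampler attains the lower bound, as shown in Appendix \ref{app:boom}.
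\end{proof}

\subsection{Simulation}

The event count does not hide a much larger simulation cost. By one \emph{evaluation} we mean computing $(\partial_i^kU(x))_{i\le d,\,1\le k\le s}$ if $s\ge3$, or a gradient and a Hessian--vector product if $s=2$.

\begin{corollary}[Cost of thinning]\label{cor:thin}
Under Assumption \ref{as:reg}, let the initial position have density at most $w_0$ with respect to $\pi$, and let $0<\epsilon<\frac12$. A sample within total variation distance $\epsilon$ of $\pi$ can be produced with at most $Cd^{1/(2s)}\log^{s+2}(w_0d/\epsilon)$ evaluations in expectation.
\end{corollary}
\begin{proof}
See Appendix \ref{app:thin}.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The two bounds describe the same mechanism. With $s$ controlled derivatives, local information predicts each term of the potential over a distance $h$ up to an error $h^s$. The $d$ errors add up to $h^s\sqrt d$, and an event becomes unavoidable once this is of order one. No choice of flow avoids this cost, and invariance at all times adds no more than a constant factor to it.

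The lower bounds are specific to local PDMPs. Unrestricted algorithms sample well-conditioned log-concave targets with $\mathcal O(d^\varepsilon)$ first-order queries \cite{openai}. On that class, Theorems \ref{th:lower} and \ref{th:upper} show that the best local PDMP uses $\Theta(d^{1/4})$ events.

Several questions remain. The marginal in Theorem \ref{th:iid} depends on $d$, and we do not settle whether a single marginal with only one bounded derivative can serve for all $d$. We also do not determine the optimal $\Crel$ for $s=1$, or what can replace the block condition for densely coupled targets when $s\ge3$. Finally, our constants grow with $s$ and we have not tested the sampler numerically, so the best order at a given dimension is unknown.

\appendix
\section{Deferred Proofs}
\label{app}

\subsection{Proof of Lemma \ref{lem:sep}}
\label{app:sep}

\paragraph{At least $d$ signs are hidden.}
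In the product family, the interval between $\bar x_i$ and $\bar x_i'$ meets at least $n|\bar x_i-\bar x_i'|$ cells. At most two of them contain an endpoint, and each of the others gives a hidden index $(i,j)$. The total is at least $nr-2d=d$.

In the i.i.d.\ family, the set $\{R_x\ne R_{x'}\}$ meets at least $nr=3d$ cells. At most $2d$ cells contain a coordinate of $\bar x$ or $\bar x'$. On each remaining cell $I_j$, the functions $R_x$ and $R_{x'}$ are constant, equal to the distinct integers $F_j(x)$ and $F_j(x')$. Such an index $j$ is hidden.

\paragraph{Reduction to two product laws.}
Select exactly $d$ hidden indices and freeze all other signs. It suffices to prove the inequality for each frozen configuration. As functions of the selected signs, $Ae^{-U_\sigma(x)}=aP(\sigma)$ and $A'e^{-U_\sigma(x')}=a'P'(\sigma)$. Here $a,a'\ge0$ are constants, and $P,P'$ are product probabilities with means
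\[
e_k=-\tanh(\alpha F_k(x)),\qquad e_k'=-\tanh(\alpha F_k(x')).
\]
We have
\[
a'\|P-P'\|_1\le\|aP-a'P'\|_1+|a-a'|\le2\|aP-a'P'\|_1 .
\]
It remains to show that $\|P-P'\|_1\ge2\beta$. General bounds of this type appear in \cite{kont}, and we give a direct proof of this case.

\paragraph{Separating the two laws.}
Since $\tanh'\ge\frac13$ on $[0,1]$, we may assume $e_k-e_k'\ge\alpha/3$ after reversing some signs. For $0\le\xi\le d^{-1/2}$,
\[
\E_P\,e^{\mathrm i\xi\sum_k\sigma_k}=\prod_k(\cos\xi+\mathrm ie_k\sin\xi)
\]
has modulus at least $(1-\frac1{2d})^d\ge\frac12$ and argument $\sum_k\arctan(e_k\tan\xi)$. The same holds for $P'$. Let $D(\xi)$ be the difference of the two arguments.

On $[-1,1]$, the derivative of $e\mapsto\arctan(e\tan\xi)$ is at least $\sin\xi\cos\xi\ge\xi/3$. So $D(0)=0$ and $D(d^{-1/2})\ge\alpha\sqrt d/9$. By continuity, some $\xi$ has $D(\xi)=\min(1,\alpha\sqrt d)/9$. At this $\xi$ the two characteristic functions differ by at least $\frac12\sin D(\xi)\ge2\beta$, and their difference is at most $\|P-P'\|_1$. \qed

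\subsection{Proof of Lemma \ref{lem:aux}}
\label{app:aux}

By \eqref{eq:eta}, along the flow,
\[
\frac d{dt}\Big(U+\tfrac12\|\eta\|^2+\tfrac12\|v\|^2\Big)=-h\,v\cdot H\eta .
\]
For $s=2$ this gives \eqref{eq:defect}, and the other claims are immediate. Let $s\ge3$. The coefficients $b_{i,j}$ with $j\le s$ are bounded by $C$.

\paragraph{Positivity and moments.}
For $\eta\in\R$, put $\zeta=h(1+|\eta|)^2$. For $2\le j<s$,
\[
h^j|b_{i,j}\He_j(\eta)|\le Ch^{j/2}\zeta^{j/2}\le Ch(1+\zeta^s).
\]
Also $\He_{2s}(\eta)\ge\frac12(1+|\eta|)^{2s}-C$. Hence $q_i\ge1+\frac12\zeta^s-Ch(1+\zeta^s)\ge\frac12$ if $h_0$ is small enough. By orthogonality, $\gamma q_i$ has mass $1$, mean $0$ and variance $1-h^2H_{ii}$, which is at most $2$ for small $h_0$.

\paragraph{Derivative along the flow.}
The matrix $H$ is diagonal, and $q_i$ depends on the active positions only through $x_i$. Therefore
\[
\frac d{dt}\log\mu=\sum_{i\in B}v_i\frac{\mathcal D_iq_i}{q_i}-\frac{\sin\tau}h,\qquad\mathcal D_i=\partial_{x_i}+\frac1h\partial_\eta+hH_{ii}(\eta-\partial_\eta).
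\]
The Hermite identities give
\[
\mathcal D_i(h^jb_{i,j}\He_j)=h^j(\partial_ib_{i,j})\He_j+jh^{j-1}b_{i,j}\He_{j-1}+h^{j+1}H_{ii}b_{i,j}\He_{j+1}.
\]
Sum over $0\le j<s$ and use \eqref{eq:rec}. The coefficient of $h^k\He_k$ is $0$ for $k\le s-2$, is $-sb_{i,s}$ for $k=s-1$, and is $H_{ii}b_{i,s-1}$ for $k=s$. The last term of \eqref{eq:q} contributes $2sh^{s-1}\He_{2s-1}+h^{s+1}H_{ii}\He_{2s+1}$. So $\mathcal D_iq_i=-q_iG_i$, which proves \eqref{eq:defect}.

\paragraph{Moments of $G$.}
Given $(x,B)$, the $G_i$ are independent. By \eqref{eq:G}, $q_iG_i$ is a combination of nonconstant Hermite polynomials with coefficients bounded by $Ch^{s-1}$. Hence
\[
\int G_i\,q_i\gamma=0,\qquad\int G_i^2\,q_i\gamma\le2\int(q_iG_i)^2\gamma\le Ch^{2s-2}.\qquad\qed
\]

\subsection{Proof of Proposition \ref{prop:inv}}
\label{app:inv}

Let $\lambda$ be the total rate and $Q$ the jump kernel. Lemma \ref{lem:aux} and $\E(v\cdot G)_+\le(\E\|G\|^2)^{1/2}$ show that $\mu(\lambda)$ is at most the right side of \eqref{eq:rate}.

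A bounce preserves $\mu$ and reverses the sign of $v\cdot G$. A flip reverses $\tau$, whose law is symmetric, and applies a Metropolis kernel that preserves the law of $\eta$. A refreshment preserves $\mu$. Hence $(\lambda\mu)Q=\lambda^*\mu$, where $\lambda^*$ is obtained from $\lambda$ by replacing both positive parts by negative parts. By \eqref{eq:defect},
\[
\frac d{dt}\log\mu=\lambda^*-\lambda .
\]

Let $S_t$ be the kernel of the flow killed at rate $\lambda$. For each $B$, the flow preserves Lebesgue measure in $(x,y_B,v_B,\tau)$. So for $g\ge0$, the density of $(g\mu)S_t$ with respect to $\mu$ at a state $w$ is
\[
g(\Phi_{-t}w)\exp\Big(-\int_0^t\lambda^*(\Phi_{-a}w)\,da\Big).
\]
Taking $g=1$ and $g=\lambda^*$ gives
\[
\mu=\mu S_t+\int_0^t(\lambda\mu)QS_a\,da .
\]

Let $\mu_t^{(k)}$ be the law at time $t$ restricted to paths with at most $k$ events. Then $\mu_t^{(0)}=\mu S_t$, and decomposing at the last event gives
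\[
\mu_t^{(k+1)}=\mu S_t+\int_0^t(\lambda\mu_{t-a}^{(k)})QS_a\,da .
\]
By induction, $\mu_t^{(k)}\le\mu$ for all $k$. The law $\mu_t$ restricted to non-explosion therefore satisfies $\mu_t\le\mu$. The expected number of events up to time $t$ is $\int_0^t\mu_a(\lambda)\,da\le t\mu(\lambda)<\infty$, so there is no explosion. Thus $\mu_t$ is a probability measure, and $\mu_t=\mu$. \qed

\subsection{Proof of Lemma \ref{lem:test}}
\label{app:test}

First let $u\in C_c^\infty(\R^d)$, and write $g=\nabla_Bu$ and $\Sigma=\nabla_B^2u$. The functions $u$ and $\psi_u$, their derivatives along the flow, and their jump sizes multiplied by the rates all have compact support in $x$ and polynomial growth in $(v,\eta)$. Dynkin's formula \cite[Section 26]{davis} therefore holds in $L^2(\mu)$. So both functions lie in $D(\cL)$, and $\cL u=v\cdot g$.

Given $(x,B,\tau)$, the $p_i$ are independent and centred with variance at most $2$. This gives $\Pi\psi_u=0$ and $\|\psi_u\|\le\sqrt2\|\nabla u\|$.

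\paragraph{Computing $\cL\psi_u$.}
Let $\hat G=G/\|G\|$, with $\hat G=0$ if $G=0$. Let $\varrho_i=(1-q_i(x,-\eta_i)/q_i(x,\eta_i))_+$ be the probability that $\eta_i$ keeps its sign at a flip. In that case $p_i$ changes by $-2\eta_i\sin\tau$, and otherwise it is unchanged. Put $\cA_Bu=\mathrm{tr}\,\Sigma-\nabla_BU\cdot g$. By \eqref{eq:p},
\begin{align*}
\cL\psi_u={}&\cos\tau\,\cA_Bu+\cos\tau\,(v\cdot\Sigma v-\mathrm{tr}\,\Sigma)+\sin\tau\;v\cdot\Sigma\eta-h\sin\tau\;v\cdot Hg\\
&-2\cos\tau\,(v\cdot\hat G)_+^2\;G\cdot g-\frac2h(\sin\tau)_+^2\sum_{i\in B}\varrho_i\eta_ig_i-\sqrt m\,\psi_u .
\end{align*}

Every term after the first is centred given $(x,B,\tau)$. For the bounce term, averaging over $v$ leaves $-\cos\tau\,G\cdot g$, and $G$ is centred. For the flip term, the new value of $\eta_i$ has conditional mean $-\eta_i+2\varrho_i\eta_i$ and the same centred law as $\eta_i$, so $\varrho_i\eta_i$ is centred. The remaining terms are centred by inspection. Since $\sum_B\cA_B=\cA$, we obtain $\Pi\cL\psi_u=\kappa_0\cA u$.

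\paragraph{Bounding $\cL\psi_u$.}
The flip term vanishes if $s=2$. Otherwise,
\[
\varrho_i\le2|q_i(x,\eta_i)-q_i(x,-\eta_i)|\le Ch^2(1+|\eta_i|)^s .
\]
Its summands are conditionally independent and centred, so its norm is at most $Ch\|g\|$. The other terms are bounded using Gaussian moments of $v$ and $\Var\,\eta_i\le2$. With the Frobenius norm on $\Sigma$,
\begin{multline}\label{eq:bound}
\|\cL\psi_u\|\le\|\cA_Bu\|+2\sqrt2\,\|\Sigma\|+h\|Hg\|+\sqrt6\,\|G\cdot g\|\\
+Ch\|g\|\mathbf 1_{s\ge3}+\sqrt{2m}\,\|\nabla u\| .
\end{multline}
Lemma \ref{lem:aux} gives $\|G\cdot g\|\le Ch^{s-1}\|g\|$. This bound contains no factor $\sqrt d$, which is why the frequent bounces do not destroy the momentum.

For any set $B'$ of coordinates, integration by parts gives Bochner's identity
\[
\int(\cA_{B'}u)^2\,d\pi=\int\big(\|\nabla_{B'}^2u\|_F^2+\nabla_{B'}u\cdot\nabla_{B'}^2U\,\nabla_{B'}u\big)\,d\pi .
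\]
Applied to all coordinates, it yields $\|\nabla^2u\|^2\le(1+M/m)\|\cA u\|^2$. Applied to each block, it yields $\|\cA_Bu\|^2\le\|\nabla^2u\|^2+M\|\nabla u\|^2$. Every term of \eqref{eq:bound} is therefore at most $C\|\cA u\|$.

Suppose now that $s=2$ and $U$ is convex. Then $\cA_B=\cA$ and $\|G\cdot g\|=h\|Hg\|$. Bochner's identity and $H^2\preceq MH$ give $\|\Sigma\|\le\|\cA u\|$ and $\|Hg\|\le\sqrt M\|\cA u\|$. For $h\le M^{-1/2}$, inequality \eqref{eq:bound} shows that $K_0=9$ suffices.

Finally, $C_c^\infty(\R^d)$ is a core for $\cA$ and $\cL$ is closed. The estimates above therefore extend all claims to $u\in D(\cA)$. \qed

\subsection{Proof of Corollary \ref{cor:exact} for $s=1$}
\label{app:boom}

Write $U=\frac12\|x\|^2+V$, so that $\|\nabla V\|\le\sqrt d/10$. The Boomerang sampler without refreshment has flow $\dot x=v$, $\dot v=-x$, and reflects $v$ against $\nabla V$ at rate $(v\cdot\nabla V)_+$. It preserves $\pi\otimes\gamma^{\otimes d}$, by \cite{boom} or by the argument of Appendix \ref{app:inv}. It is local, and $\Lambda\le\sqrt d/10$.

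After a quarter period $t_*$ of the flow,
\[
X_{t_*}=v_0+\Xi,\qquad\Xi=\sum_{t\le t_*}\sin(t_*-t)\,(v_t-v_{t^-}).
\]
With $\hat n=\nabla V/\|\nabla V\|$, the compensator of $\Xi$ is $-2\int_0^{t_*}\sin(t_*-t)(v_t\cdot\hat n)_+^2\nabla V\,dt$. By stationarity its $L^2$ norm is at most $\sqrt{6d}/10$. The martingale part has second moment at most $4t_*\E[(v\cdot\hat n)_+^3\|\nabla V\|]=\mathcal O(\sqrt d)$. So $\E\|\Xi\|^2\le d/16$ for large $d$.

Let $S=\sum_i\Var X_{0,i}\ge e^{-1/5}d$. Since $v_0$ is independent of $X_0$,
\[
\sum_i\Cov(X_{0,i},X_{t_*,i})\le\sqrt{Sd}/4\le S/2 .
\]
Thus $T^{\rm dec}\le t_*$ and $\Cdec=\mathcal O(\sqrt d)$. \qed

\subsection{Proof of Corollary \ref{cor:thin}}
\label{app:thin}

Draw the auxiliary variables from $\rho$, so that the initial law is at most $w_0\mu$. By Theorem \ref{th:upper}, the exact process is within $\epsilon/2$ of $\mu$ at time $T=C\log(w_0/\epsilon)$.

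If $s\ge3$, then $|G_i|\le Ch^{s-1}(1+|\eta_i|)^{2s+1}$ and $q_i\le C(1+|\eta_i|)^{2s}$. If $s=2$, then $\|G\|\le hM\|\eta\|$. In both cases Gaussian moment bounds give, for $k\ge2$,
\[
e\,\|v\cdot G\|_{L^k(\mu)}\le\bar\lambda:=Ck^{s+1}d^{1/(2s)} .
\]
Propose bounces at the constant rate $\bar\lambda$ and accept each with probability $1\wedge((v\cdot G)_+/\bar\lambda)$. The other rates are bounded and are simulated exactly. The resulting process can be coupled to the exact one so that they differ before time $T$ with probability at most
\[
w_0T\,\E_\mu(v\cdot G-\bar\lambda)_+\le w_0T\bar\lambda e^{-k}.
\]
This is at most $\epsilon/2$ for $k=C\log(w_0d/\epsilon)$ with $C$ large enough. The expected number of evaluations is $\mathcal O\big(1+T(\bar\lambda+h^{-1}+\sqrt m)\big)$, which is the stated bound. \qed

\end{document}
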